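\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\DFA}{\mathrm{DFA}}
\newcommand{\ADFA}{\mathrm{ADFA}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hyp}{\mathrm{H}}

\title{Tight Exponential Hardness of Learning Regular Languages\\ in the Next Symbol Prediction Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Next Symbol Prediction} (NSP) setting, each prefix of a positive example is labeled with its membership in the language and with the symbols that may follow it. Under cryptographic assumptions, DFAs are known not to be learnable from such examples in polynomial time. We determine how much time is needed. If the Diffie--Hellman problem is exponentially hard in prime-order subgroups modulo a large prime, then improperly learning binary $n$-state DFAs takes time $2^{\Theta(n\log n)}$, the cost of trying every automaton. With membership queries, which give polynomial time in conventional classification, it takes time $2^{(1\pm o(1))n}$. Both lower bounds use examples of polynomial length and apply to running time divided by success probability. For acyclic DFAs, exponential hardness of Learning with Errors rules out time $2^{o(n/\log^2 n)}$, while time $2^n\poly(n)$ suffices. The main construction is an $n$-state automaton that stores a key of $(1-o(1))\,n\log n$ bits and evaluates on that key any formula encoded in its input.
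\end{abstract}

\section{Introduction}

A learner in the Next Symbol Prediction (NSP) setting sees strings from an unknown language. For every prefix, it is told whether the prefix belongs to the language and which next symbols keep acceptance possible. It must then reproduce all of these labels on a new string. Such labels describe, for instance, the tokens that a language model admits under truncated sampling.

\citet{bbk25} reduced conventional PAC learning of acyclic DFAs to NSP learning. With the theorem of \citet{kv94}, this excludes polynomial-time NSP learners unless RSA can be inverted. \citet{bhk26} showed that membership queries alone do not allow exact identification in polynomial time. They also gave an efficient learner for a teacher that, in addition, generates strings extending a chosen prefix. These results leave room for subexponential algorithms. They also leave room for a polynomial-time learner that combines NSP examples with ordinary membership queries, as the algorithm of \citet{angluin87} does for conventional examples.

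\textbf{Our contributions.} We rule out both possibilities under standard assumptions. The alphabet is binary, the hypotheses are unrestricted, and the table omits polynomial factors.

\begin{center}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Target with $n$ states & Membership queries & Upper bound & Lower bound & \\
\midrule
DFA & no & $2^{n\log n+O(n)}$ & $2^{(c-o(1))n\log n}$ & Cor.~\ref{cor:passive}\\
DFA & yes & $2^{n}$ & $2^{n-O(n/\log n)}$ & Thm.~\ref{th:queries}\\
acyclic DFA & either & $2^{n}$ & not $2^{o(n/\log^2 n)}$ & Thm.~\ref{th:lwe}\\
\bottomrule
\end{tabular}
\end{center}

The first two lower bounds assume that some function of logarithmic depth with a $d$-bit key costs $2^{(c-o(1))d}$ to predict, for a constant $c>0$. The conjectured hardness of Diffie--Hellman gives $c=1/2$. The reduction (Theorem~\ref{th:main}) preserves $c$. Thus a learner running in time $n^{(1-\epsilon)n}$ would beat exhaustive key search by an exponential factor for \emph{every} such function. In the second row the constant in the exponent is optimal for every $c>0$. The third row assumes exponential hardness of Learning with Errors (LWE).

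We also strengthen the theorem of \citet{bbk25} with no change in assumptions. It continues to hold if the learner has membership queries and succeeds with only inverse-polynomial probability (Corollary~\ref{cor:poly}).

\section{Problem Definition}

\textbf{Notation.} The alphabet is $\Sigma=\bits$ and logarithms are binary. For a DFA $A$, we write $L_A$ for its language and $A(x)\in\bits$ for its output on $x$. A state is \emph{live} if it can reach an accepting state. The class $\DFA_n$ consists of the DFAs with at most $n$ states. Its \emph{acyclic} subclass $\ADFA_n$ consists of those whose accepted strings all have the same length.

\subsection{Next Symbol Prediction (NSP) Setting}

We use the labels defined by \citet{bbk25}. The \emph{continuation bit} $\varphi_A(y,\sigma)$ is $1$ if $y\sigma$ is a prefix of a string in $L_A$, and $0$ otherwise. Writing $x_{:i}$ for the first $i$ symbols of $x$, the label vector of $x$ is
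\[
f_A(x)=\big(\varphi_A(x_{:i},0),\ \varphi_A(x_{:i},1),\ A(x_{:i})\big)_{i=0}^{|x|}.
\]

\textbf{Learners and cost.} A learner is given $n$ and a length bound $N$. It draws examples $(x,f_A(x))$, where $x$ follows an unknown distribution on strings of $L_A$ of length at most $N$. It then receives a fresh $x$ from that distribution and guesses $f_A(x)$.

The learner has \emph{success} $\alpha$ if, for every target and distribution, the whole guess is correct with probability at least $\alpha$. Its \emph{time} $t$ includes making the guess, and it halts within $t$ steps whatever answers it receives. Its \emph{cost} is $t/\alpha$. We take the bounds $t$ and $1/\alpha$ to be time-constructible. A learner \emph{with membership queries} may also ask, at any stage, for the bit $A(y)$ on strings $y$ of its choice.

\textbf{Remark.} An improper PAC learner with error $\epsilon$ and failure probability $\delta$ has success $(1-\epsilon)(1-\delta)$. A lower bound on cost therefore covers PAC learners, weak learners, and learners whose error is very close to $1$.

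\section{Hardness of Learning}

We begin with the upper bounds, which follow from standard arguments.

\begin{proposition}\label{prop:upper}
Success $1-\epsilon$ is achievable in the following times, each multiplied by $\poly(n,N,1/\epsilon)$: $2^{n\log n+O(n)}$ for $\DFA_n$; $2^n$ for $\DFA_n$ with membership queries; and $2^n$ for $\ADFA_n$.
\end{proposition}

\begin{proof}
Number the $n'\le n$ reachable states in breadth-first order. Of the $2n'$ transitions, $n'-1$ discover a new state, and the numbering determines their targets. The automaton is specified by which transitions these are, by the other $n'+1$ targets, and by the accepting set. This takes $n\log n+O(n)$ bits. Enumerate the descriptions and select one that is consistent with $O((n\log n+\log(1/\epsilon))/\epsilon)$ examples. A union bound over the descriptions with error above $\epsilon/2$ gives the first claim.

The algorithm of \citet{angluin87} identifies the target in polynomial time from membership and equivalence queries, using hypotheses with at most $n$ states. Given such a hypothesis, one can construct in time $2^n\poly(n)$ a set of strings of length $O(n)$ on which it differs from every inequivalent member of $\DFA_n$ \citep{vasilevskii73,chow78}. Querying this set answers the equivalence query.

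An acyclic target accepts at most $2^n$ strings. After $2^n/\epsilon$ examples, a fresh string has already been seen with probability at least $1-\epsilon$.
\end{proof}

\textbf{Hidden assignments.} We reduce from the following problem, which is formula learning with the roles of concept and instance exchanged \citep[cf.][]{vadhan17}. Its parameters are $d$, $\Delta$ and $r$. There is an unknown key $s\in\bits^d$ and an unknown distribution on tuples $\Psi=(\psi_1,\dots,\psi_r)$. Each $\psi_j$ is a formula in $d$ variables, of depth at most $\Delta$, over negation and binary conjunction. A \emph{solver} draws examples $(\Psi,\Psi(s))$ and must output $\Psi(s)\in\bits^r$ for a fresh $\Psi$. Time, success and cost are defined as for learners.

\begin{assumption}[$\Hyp(c)$]
For some constant $K$, every solver for the hidden assignment problem with $\Delta=\lceil K\log d\rceil$ and $r=d^K$ has cost at least $2^{(c-o(1))d}$.
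\end{assumption}

Guessing the key shows that $c\le 1$. To connect $\Hyp(c)$ with a standard problem, let $P$ be a prime of $\poly(d)$ bits and let $g\in\Z_P^*$ have $d$-bit prime order, as in \citet{schnorr91}. The computational Diffie--Hellman (CDH) problem is to find $h^s$ from $(P,g,g^s,h)$, where $s$ is uniform modulo the order of $g$ and $h$ is uniform in $\langle g\rangle$. When $P$ has, say, $d^4$ bits, the best known attacks are generic ones, whose time divided by success probability is at least $2^{(1/2-o(1))d}$ \citep{shoup97}.

\begin{lemma}\label{lem:cdh}
Suppose that, on some family of such groups, every algorithm for CDH has time divided by success probability at least $2^{(c-o(1))d}$. Then $\Hyp(c)$ holds.
\end{lemma}

\begin{proof}
We precompute repeated squares, following \citet{kv94}. For $u\in\langle g\rangle$ and $s=\sum_i s_i2^i$, we have $u^s=\prod_i(u^{2^i}\bmod P)^{s_i}\bmod P$. Iterated multiplication and division have circuits of logarithmic depth that can be constructed in polynomial time \citep{bch86}. So from $u$ we can build a tuple $\Psi_u$ of formulas of depth $O(\log d)$ whose values at $s$ are the bits of $u^s$.

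Given a CDH instance, produce examples by choosing a uniform exponent $a$ and labeling $\Psi_{g^a}$ with $(g^s)^a$. Use $\Psi_h$, which has the same distribution, as the fresh tuple. A correct answer is $h^s$.
\end{proof}

\textbf{Background.} The automata of \citet{kv94} are polynomially larger than their keys, and those keys can be found in subexponential time, so that route gives at best $2^{n^{\epsilon}}$ for some $\epsilon<1$. \citet{dv21} prove superpolynomial hardness under the uniform distribution from local pseudorandom generators. A candidate weak pseudorandom function of \citet{bipsw18}, based on inner products modulo $6$, is computed by acyclic DFAs of linear size. Assuming its security amounts to assuming that those automata are hard, and a known attack on it takes time $2^{O(n/\log n)}$. \citet{fhv15} study the exact complexity of finding a small consistent DFA, which does not constrain improper learners. We know of no earlier lower bound of $2^{\Omega(n)}$ for arbitrary improper learners of DFAs under a standard assumption, in either the NSP or the conventional setting.

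\subsection{General DFAs}

A DFA can store $\Theta(n\log n)$ bits in its transitions, as its VC dimension shows \citep{it97}. We need to compute with these bits. Carrying a register through each table lookup would multiply the number of states and lose the constant in the exponent. We instead store the key as a permutation and turn each question about it into a $3$-cycle. The commutator method of \citet{barrington89} then combines the answers with no additional states.

\textbf{Storing the key.} Let $d$ be large. Let $\ell$ be the least odd integer with $\ell\ge\log d$, and put
\[
\beta=\lfloor\log d-3\log\log d\rfloor,\qquad
b=\Big\lceil\frac{d}{(\ell-1)\beta}\Big\rceil+2^\beta,\qquad
m=\ell b+3,\qquad \nu(d)=m+2\ell .
\]
Since $\ell2^\beta=O(d/\log^2 d)$, we have $\nu(d)=(1+o(1))\,d/\log d$.

The Lehmer code of a permutation $\tau$ of $\{1,\dots,b\}$ has digits $\lambda_i=|\{j>i:\tau(j)<\tau(i)\}|$. Every sequence with $0\le\lambda_i\le b-i$ is the code of exactly one permutation. Hence each of the first $b-2^\beta$ digits can hold $\beta$ arbitrary bits. As $(\ell-1)(b-2^\beta)\beta\ge d$, we can write $s\in\bits^d$ into the digits of permutations $\tau_1,\dots,\tau_{\ell-1}$, filling unused places with zeros. Set $\tau_\ell=(\tau_{\ell-1}\circ\cdots\circ\tau_1)^{-1}$.

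Identify the \emph{data points} $3,\dots,m-1$ of $\Z_m$ with $\Z_\ell\times\{1,\dots,b\}$. Let $\rho_s$ fix $0,1,2$ and send the data point $(a,i)$ to $(a+1,\tau_a(i))$. By the choice of $\tau_\ell$, the power $\rho_s^\ell$ is the identity.

Define the DFA $A_s$ with state set $\Z_m$, start state $0$ and single accepting state $2$. Symbol $0$ acts as the rotation $z\mapsto z+1$. Symbol $1$ acts as the product of $\rho_s$ and the transposition $(0\;1)$. Call a word \emph{admissible} if it is a nonempty concatenation of the pieces
\[
0,\qquad 1^{\ell}0^m,\qquad 1^{\ell+1}0^m,\qquad 1^{\ell-1}0^m .
\]
Because $\ell$ is odd and $\rho_s$ commutes with $(0\;1)$, these pieces act as the rotation, $(0\;1)$, $\rho_s$ and $\rho_s^{-1}$, respectively. An admissible word ends in $0$ and does not contain $1^{2\ell}$. We multiply permutations from left to right. Let $\kappa=(0\;2\;1)$, which sends $0$ to $2$.

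\begin{lemma}[Evaluating formulas]\label{lem:eval}
From a formula $\psi$ of depth at most $\Delta$, one can compute an admissible word $w_\psi$ of length at most $4^\Delta\poly(d)$, in time polynomial in this bound, with the following property. For every $s$, the word $w_\psi$ acts in $A_s$ as $\kappa$ if $\psi(s)=1$, and as the identity otherwise. In particular, $A_s(w_\psi)=\psi(s)$.
\end{lemma}

\begin{proof}
The word $0^{m-z}1^\ell0^m0^z$ acts as $(z\;\,z{+}1)$. So any given permutation of $\Z_m$ is the action of an admissible word of length $O(m^3)$ that does not depend on $s$.

Say that a word \emph{tests} a predicate of $s$ with a $3$-cycle $\theta$ if it acts as $\theta$ when the predicate holds and as the identity when it fails. All $3$-cycles are conjugate. We can therefore replace $\theta$ by any other $3$-cycle by adding $O(m^3)$ symbols at the two ends.

\emph{Atoms.} Consider the predicate $\rho_s(x)=y$, for data points $x,y$. Let $x'=\rho_s^{-1}(y)$, which is also a data point. The product $\rho_s\,(0\;y)\,\rho_s^{-1}$ equals $(0\;x')$. Hence there is an admissible word of length $O(m^3)$, independent of $s$, that acts as
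\[
\big((0\;x')\,(1\;x)\big)^2 .
\]
If $x'\ne x$, the two transpositions are disjoint and this is the identity. If $x'=x$, it is a $3$-cycle on $\{0,1,x\}$ determined by $x$. So the word tests the atom.

\emph{Gates.} If a word tests a predicate with $\theta$, then appending a word for $\theta^{-1}$ tests its negation with $\theta^{-1}$. For a conjunction, let $\theta_1=(0\;1\;2)$ and $\theta_2=(2\;3\;4)$. Concatenate tests of the first predicate with $\theta_1$, the second with $\theta_2$, the first with $\theta_1^{-1}$, and the second with $\theta_2^{-1}$. If either predicate fails, the product is the identity. Otherwise it is $\theta_1\theta_2\theta_1^{-1}\theta_2^{-1}=(1\;2\;4)$. By induction, a formula of depth $D$ in the atoms is tested with $\kappa$ by a word of length $O(4^Dm^3)$.

\emph{Key bits.} The comparison $\tau_a(j)<\tau_a(i)$ is a disjunction of at most $b^2$ conjunctions of two atoms. Each bit of $s$ is a bit of the sum of at most $b$ such comparisons. Counting has formulas of logarithmic depth, so each bit of $s$ has a formula of depth $O(\log d)$ in the atoms. Substituting these into $\psi$ gives $D=\Delta+O(\log d)$.
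\end{proof}

The NSP labels of $A_s$ would reveal every visit to state $2$ during the computation. We hide these visits with a short counter attached to that one state.

\begin{lemma}[Hiding the computation]\label{lem:hide}
There are DFAs $A'_s$ with $\nu(d)$ states and a map $\Psi\mapsto x(\Psi)$, independent of $s$, such that $x(\Psi)\in L_{A'_s}$ and $|x(\Psi)|\le r4^\Delta\poly(d)$. Moreover, $r$ coordinates of $f_{A'_s}(x(\Psi))$ equal $\psi_1(s),\dots,\psi_r(s)$. The string, the positions of these coordinates, and the values of all other coordinates can be computed from $\Psi$ in time polynomial in the length bound.
\end{lemma}

\begin{proof}
Rename state $2$ of $A_s$ as $h_0$ and add states $h_1,\dots,h_{2\ell}$. From $h_i$, symbol $0$ leads to state $3$, and symbol $1$ leads to $h_{\min(i+1,2\ell)}$. Make $h_{2\ell}$ the only accepting state. Since symbol $1$ fixes state $2$ in $A_s$, identifying all the $h_i$ turns a run of $A'_s$ into the run of $A_s$ on the same input.

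From any state, a sequence of zeros reaches $h_0$, and then $1^{2\ell}$ leads to acceptance. So every continuation bit is $1$. Also, every accepted string ends in $1^{2\ell}$.

Write $w_j=w_{\psi_j}$ and define
\[
x(\Psi)=\big(w_1\,1^{2\ell}\,0^m\,w_1w_1\big)\cdots\big(w_r\,1^{2\ell}\,0^m\,w_rw_r\big)\;00\,1^{2\ell}.
\]
In $A_s$, the words $1^{2\ell}$ and $0^m$ act as the identity. As $\kappa^3$ is the identity, so does each parenthesized block. The run of $A'_s$ thus begins and ends every block in state $0$, and the final $00\,1^{2\ell}$ leads to acceptance.

The $w_j$ are admissible, so the only proper prefixes ending in $1^{2\ell}$ are the $r$ displayed ones. After the first copy of $w_j$, the state is $h_0$ if $\psi_j(s)=1$ and $0$ otherwise. The $j$th displayed prefix is therefore accepted exactly when $\psi_j(s)=1$. All other proper prefixes are rejected.
\end{proof}

\begin{theorem}\label{th:main}
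Let $n\ge\nu(d)=(1+o(1))\,d/\log d$, and let $N\ge r4^\Delta\poly(d)$ be at least the length bound of Lemma~\ref{lem:hide}. An NSP learner for $\DFA_n$ with time $t$ and success $\alpha$ at length bound $N$ yields a solver for the hidden assignment problem with parameters $(d,\Delta,r)$, time $t\cdot\poly(N)$ and success $\alpha$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hide}, each example $(\Psi,\Psi(s))$ can be converted into the positive example $x(\Psi)$ of $A'_s$ with its full label vector. Give these examples to the learner. For the fresh tuple $\Psi$, ask it for the labels of $x(\Psi)$ and output the $r$ designated coordinates. They equal $\Psi(s)$ whenever the learner is correct.
\end{proof}

\begin{corollary}[Tight hardness from examples]\label{cor:passive}
Under $\Hyp(c)$, there is a polynomial length bound $N(n)$ at which every NSP learner for $\DFA_n$ has cost at least $2^{(c-o(1))n\log n}$. In particular, if the hypothesis of Lemma~\ref{lem:cdh} holds for some $c>0$, then the optimal cost is $2^{\Theta(n\log n)}$.
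\end{corollary}

\begin{proof}
Fix a rational $\eta\in(0,1)$ and put $d=\lfloor(1-\eta)n\log n\rfloor$. Then $\nu(d)\le n$ for large $n$. For the parameters in $\Hyp(c)$, the length in Theorem~\ref{th:main} is bounded by a polynomial in $n$ that does not depend on $\eta$. The learner's cost is therefore at least $2^{(c-o(1))d}/\poly(n)$. Since $\eta$ was arbitrary, the lower bound follows. Proposition~\ref{prop:upper} gives the upper bound.
\end{proof}

\subsection{Membership Queries}

Membership queries expose the automata above. They also expose the padded automaton of \citet{bbk25}, where one query determines the informative continuation bit. We keep their idea of placing the answer in a continuation bit, and add a password that must be read before that continuation is accepted. Such passwords go back to the combination locks of \citet{moore56}. Here the examples never contain the password.

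\begin{lemma}[Password construction]\label{lem:lock}
Let $A$ be a DFA with $m$ states, let $r,k\ge1$, and let $\omega\in\bits^k$. There are a DFA $A^\omega$ with at most $2m+k+5$ states, a set $B\subseteq\Sigma^*$, and a map from tuples of words $W=(w_1,\dots,w_r)$ to strings $x(W)\in B$ such that:
\begin{enumerate}
\item[(a)] The set $B$ and the map are computable in polynomial time and depend on neither $A$ nor $\omega$.
\item[(b)] $B\subseteq L_{A^\omega}\subseteq B\cup\Sigma^*\omega$.
\item[(c)] There are $r$ coordinates of $f_{A^\omega}(x(W))$ that equal $A(w_1),\dots,A(w_r)$. Their positions and the values of all other coordinates can be computed from $W$ in polynomial time.
\end{enumerate}
If $L_A\subseteq\Sigma^{N_0}$ and all $w_j$ have length $N_0$, then (a)--(c) can also be achieved with an acyclic $A^\omega$ that has $O(r(m+N_0)+k)$ states. In that case the computations are also given $N_0$, $r$ and $k$ in unary.
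\end{lemma}

\begin{proof}
Let $\tilde w$ be $w$ with a $1$ inserted before each symbol. Let $B$ be the set of concatenations of zero or more blocks of the form $\tilde w01$, and put
\[
x(W)=\tilde w_101\cdots\tilde w_r01,\qquad
L_{A^\omega}=B\ \cup\ \{y\,\tilde w\,00\,\omega: y\in B,\ A(w)=1\}.
\]
Properties (a) and (b) are immediate.

The automaton has two states $z,z'$ for each state $z$ of $A$. From $z$, symbol $1$ leads to $z'$, and from $z'$ the next symbol makes a transition of $A$. From $z$, symbol $0$ leads to a state $R_1$ if $z$ is accepting in $A$, and to $R_0$ otherwise. A new start state has the same transitions as the start state of $A$. Both $R_0$ and $R_1$ return to it on symbol $1$. On symbol $0$, the state $R_1$ enters a chain of $k+1$ states that checks $\omega$. The new start state and the end of the chain are the accepting states. All remaining transitions go to a dead state. This makes $2m+k+5$ states.

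The run on $x(W)$ avoids the chain and the dead state. Among the transitions out of the other states, only the $0$-transition of $R_0$ leads to a state that is not live. So the continuation bit for $0$ after $\tilde w_j0$ is $A(w_j)$, and all other continuation bits are $1$. A prefix is accepted exactly at block boundaries. This proves (c).

In the acyclic case, let $x(W)=w_11w_21\cdots w_r1\,0^k$, and let $B$ be the set of all such strings. The language consists of $B$ and the strings
\[
w_11\cdots w_{j-1}1\,w_j\,0\;0^{(r-j)(N_0+1)}\,\omega\qquad(1\le j\le r,\ A(w_j)=1).
\]
All its strings have length $r(N_0+1)+k$, and (a) and (b) hold. Along $x(W)$, both symbols are allowed in place of any symbol of a $w_j$. Directly after $w_j$, symbol $1$ is allowed, and symbol $0$ is allowed exactly when $A(w_j)=1$. In the last $k$ positions only $0$ is allowed, and nothing is allowed at the end. Only the full string is accepted. This proves (c).

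It remains to count states. Each reachable live state of $A$ occurs at just one depth, since otherwise $A$ would accept strings of two lengths. Replacing the other states by one state per depth, we can read a block with at most $m+N_0+1$ states. After a separator $0$, the remaining symbols depend only on the position, so one shared chain checks them. Another chain checks $0^k$. The total is $O(r(m+N_0)+k)$.
\end{proof}

\begin{lemma}[Simulating the queries]\label{lem:sim}
Suppose an NSP learner with membership queries has time $t$ and success $\alpha$ on all targets $A^\omega$, at a length bound $N$ that covers the strings $x(W)$. Then, for any distribution on tuples $W$, one can predict $(A(w_1),\dots,A(w_r))$ for a fresh $W$ with probability at least $\alpha-t2^{-k}$. The predictor uses only labeled tuples and runs in time $t\cdot\poly(N,\log t)$.
\end{lemma}

\begin{proof}
Build the examples using (c), answer a query $y$ with $1$ exactly when $y\in B$, and read the prediction from the designated coordinates. Membership in $B$ is decided by one scan of $y$.

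This simulation does not depend on $\omega$. Couple it with the real execution on $A^\omega$ by using the same tuples and coins. By (b), the two executions coincide unless the simulation makes a query that ends in $\omega$. For uniform $\omega$, this has probability at most $t2^{-k}$. The real execution succeeds with probability at least $\alpha$ for every $\omega$.
\end{proof}

A key of $O(n)$ bits occupies only $O(n/\log n)$ states, so almost all states can be spent on the password.

\begin{theorem}[Tight hardness with membership queries]\label{th:queries}
Assume $\Hyp(c)$ for some $c>0$. There is a polynomial length bound $N(n)$ at which every NSP learner for $\DFA_n$ with membership queries has cost at least $2^{n-O(n/\log n)}$. The optimal cost is thus $2^{(1\pm o(1))n}$.
\end{theorem}

\begin{proof}
Put $d=\lceil2/c\rceil n$. The automaton $A_s$ has $m=O(n/\log n)$ states. With $k=n-2m-5$, every $A_s^\omega$ belongs to $\DFA_n$.

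Suppose $t/\alpha\le2^{k-1}$ for infinitely many $n$. For these $n$, we have $\alpha-t2^{-k}\ge\alpha/2$. Map $\Psi$ to $W=(w_{\psi_1},\dots,w_{\psi_r})$. For the parameters in $\Hyp(c)$, the string $x(W)$ has polynomial length. Lemmas~\ref{lem:eval} and~\ref{lem:sim} give a solver of cost at most $2^k\poly(n)\le2^{cd/2}\poly(d)$, contradicting $\Hyp(c)$. The upper bound is in Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}[Polynomial hardness]\label{cor:poly}
If $\ADFA_n$ has an NSP learner with membership queries and polynomial cost, then acyclic DFAs are PAC learnable in polynomial time in the conventional setting, without queries. By \citet{kv94}, RSA could then be inverted and Blum integers factored in probabilistic polynomial time.
\end{corollary}

\begin{proof}
Let the polynomial $T=T(n)$ bound both $t$ and $1/\alpha$. For a target $A$ with at most $m$ states and length $N_0$, use the acyclic construction with $r=k=\lceil K\log(m+N_0)\rceil$ and $n=\Theta(r(m+N_0))$. A large enough constant $K$ ensures $2^{-r}\le1/(4T^2)$.

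On $r$ independent instances, the predictor of Lemma~\ref{lem:sim} returns the true labels with probability at least $3/(4T)$. We apply the hybrid argument of \citet{yao82}. Let $a_j$ be the probability that its output equals a vector whose first $j$ entries are the true labels and whose other entries are independent fair bits. Then $a_0\le2^{-r}$, so $a_r-a_0\ge1/(2T)$.

To classify $w$, choose $j$ uniformly, put $w$ in position $j$, and fill the other positions with fresh examples. Form a vector $y$ with true labels before position $j$ and fair bits from position $j$ on. Output $y_j$ if the predictor returns $y$, and $1-y_j$ otherwise. Given $j$, this is correct with probability $1/2+a_j-a_{j-1}$. The overall advantage is at least $\gamma=1/(2Tr)$.

Fixing the coins and examples gives a hypothesis with advantage at least $\gamma/2$, with probability at least $\gamma$. Repetition and validation yield a weak learner, and boosting \citep{schapire90} yields a PAC learner.
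\end{proof}

\subsection{Acyclic DFAs}

An acyclic DFA needs new states at every input position, so it cannot run the long words of Lemma~\ref{lem:eval} cheaply. We turn to the decryption function of \citet{regev09}, which \citet{ks09} used to prove hardness of learning. We adopt the exponential LWE assumption in the form stated by \citet{vardi26}.

\begin{assumption}[Exponential LWE]\label{as:lwe}
Let $q=d^2$ and $M=(d+1)\lceil\log q\rceil+2d$. Let $U\in\Z_q^{M\times d}$ and $s\in\Z_q^d$ be uniform. Let $e\in\Z^M$ have independent entries with $\Pr[e_i=z]\propto\exp(-\pi z^2/(C^2d))$, for a sufficiently large constant $C$. No algorithm running in time $2^{o(d)}$ distinguishes $(U\mid Us+e)$ from a uniform matrix in $\Z_q^{M\times(d+1)}$ with advantage greater than $1/10$ for all large $d$.
\end{assumption}

Represent $\Z_q$ by $\{0,\dots,q-1\}$ and let $\bar s=(-s,1)\in\Z^{d+1}$. Say that $v\in\Z_q^{d+1}$ \emph{encodes} $\mu\in\bits$ if $\langle v,\bar s\rangle/q$ is within $1/8$ of $\mu/2$ in $\mathbb R/\Z$. Computing this inner product directly takes $q$ states per position. We use Chinese remaindering to work with one small prime at a time, as \citet{st97} do for branching programs and \citet{ap14} do for homomorphic decryption. Between primes, we keep only a rough value of the sum.

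\begin{lemma}[Decryption with nearly linear size]\label{lem:crt}
There are a length $N_0=O(d\log d)$ and a polynomial-time map $v\mapsto w_v\in\Sigma^{N_0}$ with the following property. For each $s$, some DFA $D_s$ with $O(d\log^2d)$ states and $L_{D_s}\subseteq\Sigma^{N_0}$ satisfies $D_s(w_v)=\mu$ whenever $v$ encodes $\mu$.
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_J$ be the first $J$ primes, where $J$ is least such that $\Pi=\prod_jp_j\ge16(d+1)q$. By Chebyshev's estimates, $p_J$, $J$ and $\log\Pi$ are all $O(\log d)$.

Round each $v_i/q$ to a nearest multiple of $1/\Pi$. By the Chinese remainder theorem, the result is congruent modulo $1$ to $\sum_jv_{ij}/p_j$ for some integers $0\le v_{ij}<p_j$. Since $|\bar s_i|\le q$, the sum
\[
\Theta=\sum_{j=1}^J\sum_{i=1}^{d+1}\frac{\bar s_iv_{ij}}{p_j}
\]
is within $(d+1)q/(2\Pi)\le1/32$ of $\langle v,\bar s\rangle/q$ in $\mathbb R/\Z$. The word $w_v$ has $J$ segments. Segment $j$ lists $v_{1j},\dots,v_{d+1,j}$ with $\lceil\log p_j\rceil$ bits each. So $N_0\le(d+1)(\log\Pi+J)=O(d\log d)$.

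Put $G_j=p_j\lceil16J/p_j\rceil$, so that $16J\le G_j=O(\log d)$. During segment $j$, the state of $D_s$ records the position and a multiple of $1/G_j$ in $\mathbb R/\Z$. This value starts at $0$. When the bit of weight $2^a$ in $v_{ij}$ is $1$, the automaton adds $2^a\bar s_i/p_j$. The addition is exact because $p_j$ divides $G_j$. On entering a new segment, the automaton first rounds its value to the new grid.

Each rounding contributes an error of at most $1/(32J)$, so the final value is within $1/32$ of $\Theta$. If $v$ encodes $\mu$, that value is within $1/8+1/16<1/4$ of $\mu/2$. The automaton accepts at position $N_0$ if its value is closer to $1/2$ than to $0$, and rejects strings of every other length. It has $O(N_0\log d)$ states.
\end{proof}

\begin{theorem}\label{th:lwe}
Under Assumption~\ref{as:lwe}, none of the following NSP learners exists, even with membership queries:
\begin{enumerate}
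\item[(i)] a learner for $\ADFA_n$ with constant success $\alpha>0$ and time $2^{o(n/\log^2n)}$;
\item[(ii)] a learner for $\ADFA_n$ with success $1/\poly(n)$ and time $2^{o(n/\log^3n)}$;
\item[(iii)] a learner for $\DFA_n$ with cost $2^{o(n)}$ at a suitable polynomial length bound.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we take password length $k=d$ and a sufficiently large constant $K$.

For (i) and (ii), apply the acyclic form of Lemma~\ref{lem:lock} to $D_s$, with $r=\lceil\log(1/\alpha)\rceil+4$. The result has $O(rd\log^2d)$ states. We may take $n=\lceil Kd\log^2d\rceil$ in (i) and $n=\lceil Kd\log^3d\rceil$ in (ii), with length bound $n$.

For (iii), take $r=d$. Given $v$, the bit it encodes is computed by a formula of depth $O(\log d)$ in the $d\lceil\log q\rceil$ bits of $s$. The formula performs an iterated addition and then applies a function of the $O(\log d)$ bits of the sum. Lemma~\ref{lem:eval} supplies a word $w_v$ of polynomial length and an automaton with $O(d)$ states that outputs the encoded bit on $w_v$. After applying Lemma~\ref{lem:lock}, we may take $n=Kd$.

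In all three cases $t/\alpha=2^{o(d)}$. For large $d$, Lemma~\ref{lem:sim} therefore gives a predictor with success at least $\alpha/2$.

Let $H\in\Z_q^{M\times(d+1)}$ be the matrix to be tested. Encrypt a fair bit $\mu$ as
\[
v=H^\top z+(0,\dots,0,\mu\lfloor q/2\rfloor)\bmod q,\qquad z\text{ uniform in }\bits^M.
\]
A labeled tuple consists of the words $w_v$ for $r$ independent encryptions, together with their plaintexts. In one \emph{trial}, we run the predictor on such tuples and check whether it recovers all $r$ plaintexts of a fresh tuple. We run $\lceil4/\alpha\rceil$ trials with independent coins and accept if any succeeds. This takes time $2^{o(d)}$.

Suppose $H=(U\mid Us+e)$. Since $\mathbb E\|e\|_1=O(M\sqrt d)=o(q)$, we have $\|e\|_1\le q/10$ with probability $1-o(1)$. On this event every encryption of $\mu$ encodes $\mu$, because $\langle v,\bar s\rangle\equiv\langle e,z\rangle+\mu\lfloor q/2\rfloor\pmod q$. Given such $U,s,e$, the trials are independent and each succeeds with probability at least $\alpha/2$. We accept with probability at least $1-\exp(-2)-o(1)$.

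Suppose $H$ is uniform. The maps $z\mapsto H^\top z$ form a universal hash family, since the difference of two distinct binary vectors has an entry $\pm1$. By the leftover hash lemma \citep{hill99}, the pair $(H,H^\top z)$ is within statistical distance $\frac12(q^{d+1}/2^M)^{1/2}\le2^{-d}$ of uniform. Up to distance $r2^{-d}$, the $r$ fresh ciphertexts are thus independent of $H$, the training data and their own plaintexts. A trial succeeds with probability at most $2^{-r}+r2^{-d}$. By a union bound, we accept with probability at most
\[
(5/\alpha)\big(2^{-r}+r2^{-d}\big)\le5/16+o(1).
\]
The advantage exceeds $1/10$ for all large $d$, contradicting Assumption~\ref{as:lwe}.
\end{proof}

\subsection{Discussion}

Under exponential hardness of CDH, NSP labels save at most a constant factor in the exponent over trying every automaton. Membership queries remove the factor $\log n$ from the exponent and leave its leading constant at $1$. The key length in Theorem~\ref{th:main} is asymptotically the largest possible, since an automaton in $\DFA_n$ is described by $n\log n+O(n)$ bits.

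The first lower bound also holds in conventional classification. A PAC learner for $A_s$, run on $w_{\psi_j}$ for uniform $j$ with error $1/(2r)$, predicts all of $\Psi(s)$ with constant probability. The second lower bound has no conventional counterpart, because of Angluin's algorithm. It concerns queries that return a membership bit, and it shows that the generative queries of \citet{bhk26} cannot be replaced by random examples.

Two gaps remain. The constant in Corollary~\ref{cor:passive} matches the upper bound only under $\Hyp(1)$, which is stronger than what Diffie--Hellman can provide. For acyclic DFAs, the upper and lower bounds differ by a factor of $\log^2n$ in the exponent.

\end{document}
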